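\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bl}{{\boldsymbol l}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\PP}{\mathbb P}
\allowdisplaybreaks

\title{Minimax rates for varying coefficient models with slightly confounded observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse intensity weighting estimates a varying coefficient model at the usual nonparametric rate when visits depend only on the observed past. We determine how far this assumption can be relaxed. A proportional intensity model in the last measurement and baseline covariates is multiplied by a latent subject-specific function, which is within $\eta$ of one and may depend arbitrarily on the subject's trajectory. The coefficients have $p\ge2$ derivatives, the baseline intensity and the latent factor have $r\ge p$, and the random-effect process has four moments but no prescribed smoothness. Under complete follow-up and boundedness and nondegeneracy conditions, the minimax integrated squared error from $n$ sparsely observed subjects has exact order
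\[
n^{-\frac{2p}{2p+1}}+\min\Big\{\eta^2,\ \eta^{1-1/r}n^{-1/2},\ n^{-\frac{p(2r-1)}{2pr+r-1}}\Big\},
\]
uniformly over $0\le\eta\le(\log n)^{-r(2r-1)}$. Thus the cost of confounding reaches a plateau while $\eta$ is still polynomially small. We show that the plateau ends at the stated power of $\log n$, and we find the minimax exponent for $\eta=(\log n)^{-a}$ with any smaller $a>0$. The optimal estimator combines within-subject corrections of the weights with a localized functional principal component analysis. When $r>p$, no average of fixed subject-level statistics attains the plateau.
\end{abstract}

\section{Introduction}

Participants in a cohort study often decide for themselves when to return. In a study of cognitive decline, the last recorded test score explains part of this decision. Another part is due to things that are never recorded, such as symptoms noticed at home, and these may be related to the outcome. An analyst who adjusts for the recorded history hopes that the remaining dependence is weak. It is therefore useful to know how weak it has to be, and what can be done when it is stronger than that.

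For observation times that are independent of the outcomes, the varying coefficient model of \citet{hoover} can be fitted by spline least squares \citep{huang}. With $p$ derivatives and a bounded number of visits per subject, the benchmark for the integrated squared error is $n^{-2p/(2p+1)}$ \citep{stone,cai,patilea}. \citet{lin} introduced inverse intensity weighting for visits driven by the observed history, and \citet{sang} applied it to functional data. \citet{gu} extended it to varying coefficients and obtained the benchmark rate. They assume a proportional intensity model whose baseline has $r\ge p$ derivatives, and their regularity conditions place moment bounds, but no smoothness bounds, on the random-effect process. Their key assumption is visiting at random: given the observed past, the chance of a visit does not depend on the current outcome.

Work that drops this assumption has mainly taken two forms. Joint models specify how latent variables link the visits to the outcomes \citep{liang,weaver,xu,yang}. Sensitivity analyses tilt the visit process by the current outcome and report estimates over a range of tilts \citep{smith,gao}. We are not aware of a result in either line that gives the best attainable accuracy as a function of the size $\eta$ of the violation. Experience with locally misspecified moment conditions \citep{armstrong} suggests that one should add a squared bias $\eta^2$ to the benchmark.

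In this article, we find the minimax risk when the intensity is multiplied by a latent factor with $r$ derivatives that lies within $\eta$ of one. We consider complete follow-up and an intensity model in the last measurement and baseline covariates, whose parameters are unknown. The cost $\eta^2$ turns out to be unavoidable only up to $\eta=n^{-r/(2r+2)}$. The cost then grows more slowly, and then stays at one order of magnitude until $\eta$ is a negative power of $\log n$. There are two reasons. A subject's other visits carry information about the latent factor, which can be used to correct the weights. Moreover, the bias is a covariance between the trajectory and a smooth process, so locally it lies close to the leading principal components of the trajectories. Only those components need to be corrected. Our lower bounds show that nothing more can be gained in order of magnitude, or in the exponent once the plateau has ended.

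Several of our tools have earlier sources. Expansions of an inverse weight into higher-order terms appear in \citet{robins}, and higher-order corrections for subject-specific parameters in \citet{bonhomme}. Our truncation of products by total resolution is the sparse grid of \citet{smolyak}, and second moments are estimated from pairs of visits as in \citet{yao}. Chebyshev moment matching for Poisson mixtures follows \citet{wu}; \citet{ali} applies Chebyshev approximation of the reciprocal to bivariate Poisson mixtures. The new ingredients are the principal component reduction of the bias and a lower-bound construction that hides the bias from this reduction.

Section~\ref{sec:setup} describes the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:theory} states the conditions and the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material at the end.

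\section{Preliminary setup}\label{sec:setup}
\subsection{Data and outcome model}

We follow $n$ independent and identically distributed subjects over $[0,1]$ and suppress the subject index. A subject has baseline covariates $W$, a $d$-dimensional covariate process $X(t)$, a random-effect process $b(t)$, and a latent positive process $U(t)$. All processes are jointly measurable, and we write $\cL=(W,X,b,U)$. We observe $W$, the visit times $t_1<t_2<\cdots$, the values $X(t_j)$, and
\begin{equation}\label{outcome}
Y_j=\beta(t_j)^\T X(t_j)+b(t_j)+\epsilon_j .
\end{equation}
The target is $\beta=(\beta_1,\dots,\beta_d)^\T$. We use $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2[0,1]$ norm.

\subsection{Confounded intensity model}

Let $g$ be a known vector-valued function. Put $G(t)=g\{Y_j,X(t_j)\}$, where $t_j$ is the last visit strictly before $t$, and $G(t)=0$ if there is none. In the filtration generated by $\cL$ and the past, the marked point process $(t_j,\epsilon_j)$ has compensator $\lambda(t)\,dt\,F(d\epsilon)$, where $F$ is the unknown error law and
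\begin{equation}\label{intensity}
\lambda(t)=U(t)\,\lambda_0(t)\exp\{\gamma_1^\T G(t)+\gamma_2^\T W\}.
\end{equation}
The parameters $\lambda_0,\gamma_1,\gamma_2$ are unknown, and either term in the exponent may be absent. When $U\equiv1$, this is the model of \citet{gu} with the type of history summary used in their numerical work. We allow any dependence between $U$ and $(W,X,b)$.

Weights that omit $U$ leave a bias of the size of $U-1$. For example, take $d=1$, $\beta=0$, $\lambda_0=1$, $\gamma_1=\gamma_2=0$, $b\equiv S$ and $U\equiv1+\eta S$, where $S$ is a fair sign. Weighted least squares with the true $\lambda_0,\gamma_1,\gamma_2$ then targets $E(bU)/E(U)=\eta$.

\section{Estimation procedure}\label{sec:est}

The procedure uses the quantities $p,r,L,\nu,\eta$ of Section~\ref{sec:theory}. Split the subjects into five groups of size $\lfloor n/5\rfloor$, and let $\PP_s$ denote the average over group $s$.

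\subsection{Estimation of weights}\label{sec:weights}

The partial likelihood is misspecified when $U$ is omitted. We instead use the fact that $G$ jumps at a visit while $U$ does not. Let $h_0=n^{-1/(2r+1)}$. Let $H$ equal $-1$ on $[-1,0)$, a polynomial on $[0,1]$, and zero elsewhere, with $\int u^iH(u)\,du=0$ for $0\le i<r$. Define $\widehat\gamma_1$ as a minimizer of $|\Psi(\theta)|$ over $|\theta|\le L+1$, where
\[
\Psi(\theta)=\PP_1\sum_{j\ne j'}\mathbbm 1(h_0\le t_j\le1-h_0)\,g\{Y_j,X(t_j)\}\,
e^{-\theta^\T\{G(t_j)+G(t_{j'})\}}\frac1{h_0}H\Big(\frac{t_{j'}-t_j}{h_0}\Big).
\]
Next let $\overline W=(1,W^\T)^\T$, and maximize
\[
\PP_2\Big\{\vartheta^\T\overline W\sum_je^{-\widehat\gamma_1^\T G(t_j)}-e^{\vartheta^\T\overline W}\Big\}
\]
over a fixed closed ball that contains all admissible values of $(\log\int\lambda_0,\gamma_2)$. The slope part of the maximizer is $\widehat\gamma_2$.

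Let $P_l$ be the orthogonal projection onto functions that are polynomials of degree less than $r$ on each dyadic interval of length $2^{-l}$, and let $P_l(t,u)$ be its kernel. With $l=\lceil\log_2(1/h_0)\rceil$, let $\widehat\lambda_0(t)$ be
$\PP_3\sum_jP_l(t,t_j)\exp\{-\widehat\gamma_1^\T G(t_j)-\widehat\gamma_2^\T W\}$, truncated to $[\nu/2,2L]$. The weights are
\[
w(t)=\widehat\lambda_0(t)^{-1}\exp\{-\widehat\gamma_1^\T G(t)-\widehat\gamma_2^\T W\},\qquad w_j=w(t_j).
\]

\subsection{Estimation of varying coefficients}

The coefficients solve $\Gamma(t)\beta(t)=\rho(t)$, where $\Gamma=E(XX^\T)$ and $\rho=E\{X(\beta^\T X+b)\}$. Divide $[0,1]$ into $q$ equal bins. Let $B(t)\in\mathbb R^{2pq}$ collect the orthonormal Legendre polynomials of degree less than $2p$ on these bins.

Let $Z_j$ be any one entry of $X(t_j)X(t_j)^\T$ or $X(t_j)Y_j$. Let $z(t)$ be the same entry at time $t$ without measurement error, and put $f=\int B(t)E\{z(t)\}\,dt$. Estimates $\widehat f$ of these vectors give estimates $B^\T\widehat f$ of the entries of $\Gamma$ and $\rho$.

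On a bin $I$, let $\phi(t)\in\mathbb R^p$ be the Legendre polynomials of degree less than $p$, normalized by $q\int_I\phi\phi^\T=\mathrm{Id}$. Set
\[
\widehat\Gamma_I=q\int_I\widehat\Gamma\otimes\phi\phi^\T,\qquad
\widehat\rho_I=q\int_I\widehat\rho\otimes\phi,\qquad
\widehat\beta(t)=\{\mathrm{Id}\otimes\phi(t)^\T\}\widehat\Gamma_I^{-1}\widehat\rho_I\quad(t\in I).
\]
We truncate each component to $[-L,L]$, and take $\widehat\beta=0$ on $I$ if $\widehat\Gamma_I$ is singular. The choice
\[
\widehat f_\emptyset=\PP_5\sum_jw_jZ_jB(t_j)
\]
gives inverse-intensity-weighted least squares on piecewise polynomials. We use it when $\eta\le n^{-r/(2r+2)}$, and otherwise correct it as follows.

\subsection{Correction by functional principal components}

Let $l_0=\lfloor r^{-1}\log_2(1/\eta)\rfloor$, $Q_{l_0}=P_{l_0}$, and $Q_l=P_l-P_{l-1}$ for $l>l_0$. For a sequence $\bl=(l_1,\dots,l_k)$ of integers $l_i\ge l_0$, we always write $k$ for its length, $|\bl|=\sum_il_i$, and $m=\max_il_i$. The expansion $1/U=\sum_k(1-U)^k$ splits into the products $\prod_iQ_{l_i}(1-U)$. We estimate such a product at visit $j$ from the subject's other visits by
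\[
\widehat\pi_{\bl,j}=\sum_{A\subset\{1,\dots,k\}}(-1)^{|A|}\prod_{i\notin A}(Q_{l_i}1)(t_j)
\sum_{(j_i)_{i\in A}}\ \prod_{i\in A}w_{j_i}Q_{l_i}(t_j,t_{j_i}).
\]
The inner sum is over distinct visits other than $j$, and equals one if $A$ is empty. Put
$\widehat f_\bl=\PP_5\sum_jw_jZ_j\widehat\pi_{\bl,j}B(t_j)$.

These corrections are noisy, so we retain only some of their directions. Let $\cK$ be the projection onto piecewise polynomials of degree less than $kr$ on dyadic intervals of length $2^{-m}$, and define
\[
\widehat\Sigma_\bl=\PP_4\sum_{j\ne j'}w_jw_{j'}Z_jZ_{j'}\cK(t_j,t_{j'})B(t_j)B(t_{j'})^\T .
\]
With $\alpha=2^{-r|\bl|}$ and $v=k!\,2^{|\bl|}/n$, let
\begin{equation}\label{three}
e_1=\alpha^2,\qquad e_2=\alpha(2^mv)^{1/2},\qquad e_3=qv,\qquad e_\bl=\min(e_1,e_2,e_3).
\end{equation}
Take $N=0$, $N=\lfloor\alpha(2^m/v)^{1/2}\rfloor$ or $N=2pq$ according as $e_1$, $e_2$ or $e_3$ is smallest. In the second case $N\le q$. Let $\widehat\Pi_\bl$ project onto the eigenvectors of the $N$ largest eigenvalues of $\widehat\Sigma_\bl$. The corrected estimate is
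\begin{equation}\label{corrected}
\widehat f=\widehat f_\emptyset+\sum_{1\le|\bl|\le\log_2n}\widehat\Pi_\bl\widehat f_\bl .
\end{equation}

\section{Asymptotic properties and lower bounds}\label{sec:theory}
\subsection{Regularity conditions and minimax rates}

Fix integers $r\ge p\ge2$ and constants $L\ge1\ge\nu>0$. Let $\cH(s,L)$ be the set of functions in $C^s[0,1]$ whose derivatives of orders $0,\dots,s$ are bounded by $L$.

\begin{assumption}\label{a1}
Each $\beta_j$ is in $\cH(p,L)$. For all $t$, the first component of $X(t)$ is one, $|X(t)|\le L$, $\Gamma(t)\succeq\nu\,\mathrm{Id}$, $E\,b(t)=0$ and $E\,b(t)^4\le L^4$. The processes $b$ and $X$ are independent. The law $F$ has mean zero and variance at most $L^2$.
\end{assumption}

\begin{assumption}\label{a2}
We have $\lambda_0\in\cH(r,L)$, $\lambda_0\ge\nu$ and $\operatorname{cov}(W)\succeq\nu\,\mathrm{Id}$, and $|\gamma_1|,|\gamma_2|,|g|,|W|$ are at most $L$. For $\epsilon\sim F$, $\operatorname{cov}\{g(y+\epsilon,x)\}\succeq\nu\,\mathrm{Id}$ whenever $|y|\le(d+2)L^2$ and $|x|\le L$.
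\end{assumption}

\begin{assumption}\label{a3}
Almost surely, $U-1\in\cH(r,L)$ and $\sup_t|U(t)-1|\le\eta$, where $0\le\eta\le1/2$.
\end{assumption}

The smoothness, moment and boundedness conditions are uniform versions of those in \citet{gu}, with four moments for $b$. They imply that the expected number of visits per subject is bounded. The last part of Assumption~\ref{a2} serves only to estimate $\gamma_1$. For small $\nu$, it holds for Gaussian errors and any bounded strictly monotone scalar function of the outcome. Assumption~\ref{a3} gives each subject a baseline intensity $U\lambda_0$ of the same smoothness as $\lambda_0$.

We suppose that $g$ and the constants are such that the assumptions can be met, and define
\[
\cR_n(\eta)=\inf_{\widehat\beta}\ \sup\ E\|\widehat\beta-\beta\|^2 .
\]
The infimum is over all estimators, and the supremum is over all models \eqref{outcome}--\eqref{intensity} that satisfy Assumptions~\ref{a1}--\ref{a3}. The constants $c,C$, and those implicit in $\asymp$, do not depend on $n$, $\eta$ or the particular model.

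\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}--\ref{a3}, for all sufficiently large $n$ and uniformly over $0\le\eta\le(\log n)^{-r(2r-1)}$,
\[
\cR_n(\eta)\asymp n^{-\frac{2p}{2p+1}}+\min\Big\{\eta^2,\ \eta^{1-1/r}n^{-1/2},\ n^{-\frac{p(2r-1)}{2pr+r-1}}\Big\}.
\]
The estimator of Section~\ref{sec:est} attains this rate for a choice of $q$ depending on $n,\eta,p,r$.
\end{theorem}

\begin{remark}
Since $\cR_n$ is nondecreasing in $\eta$, the rate $n^{-2p/(2p+1)}$ of \citet{gu} remains attainable if and only if
\[
\eta=O\big(n^{-\frac p{2p+1}}\big)\quad\text{when }r\le2p,\qquad
\eta=O\Big(n^{-\frac{r(2p-1)}{2(r-1)(2p+1)}}\Big)\quad\text{when }r>2p.
\]
In the first case, weighted least squares with the weights of Section~\ref{sec:weights} already tolerates the largest possible order of confounding. For every $r\ge p$, it is rate optimal up to $\eta=n^{-r/(2r+2)}$, even where its bias dominates. Table~\ref{tab} gives an example.
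\end{remark}

\begin{table}[ht]
\centering
\caption{Order of the minimax risk for $p=2$ and $r=3$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
Range of $\eta$ & $[0,n^{-2/5}]$ & $[n^{-2/5},n^{-3/8}]$ & $[n^{-3/8},n^{-9/28}]$ & $[n^{-9/28},(\log n)^{-15}]$\\[3pt]
$\cR_n(\eta)$ & $n^{-4/5}$ & $\eta^2$ & $\eta^{2/3}n^{-1/2}$ & $n^{-5/7}$
\end{tabular}
\end{table}

\begin{theorem}\label{t2}
Fix $0<a\le r(2r-1)$ and put $\varsigma=1/a+1/r$. Under Assumptions~\ref{a1}--\ref{a3},
\[
\lim_{n\to\infty}\frac{-\log\cR_n\{(\log n)^{-a}\}}{\log n}
=\min\Big\{\frac{2p}{2p+1+(p-1/2)\varsigma},\ \frac2{2+\varsigma}\Big\},
\]
and the estimator of Section~\ref{sec:est} attains this exponent for a suitable $q$.
\end{theorem}

\begin{remark}
At $a=r(2r-1)$ we have $\varsigma=2/(2r-1)$, and the limit is the plateau exponent of Theorem~\ref{t1}. The limit is strictly smaller for every smaller $a$. The power $r(2r-1)$ in Theorem~\ref{t1} therefore cannot be reduced.
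\end{remark}

\subsection{Limits of subject-level corrections}

Call an estimator \emph{additive} if it has the form $n^{-1}\sum_i\Phi(O_i)$. Here $O_i$ is the record of subject $i$, and $\Phi$ is a nonrandom function-valued map that may depend on $n$ and $\eta$.

\begin{theorem}\label{t3}
For $0\le\eta\le1/2$, the maximum risk of every additive estimator over the models satisfying Assumptions~\ref{a1}--\ref{a3} is at least
\[
c\min\big\{\eta^2,\ n^{-\frac{2pr}{2pr+p+r}}\big\}.
\]
\end{theorem}

\begin{remark}
All our lower bounds use $\lambda_0=1$, $\gamma_1=\gamma_2=0$, and fixed laws for the errors and covariates. They therefore hold when these are known. In that case the additive estimators include weighted series estimators with the population Gram matrix, with any bias correction computed within subjects. When $r>p$, the bound in Theorem~\ref{t3} exceeds $\cR_n(\eta)$ by a power of $n$ throughout the plateau. A step that is nonlinear across subjects, such as our principal component step, is then necessary.
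\end{remark}

\section{Discussion}\label{sec:disc}

We have determined the cost of a small latent departure from visiting at random in a sparse varying coefficient model. The results show both when inverse intensity weighting cannot be improved and by how much it can be improved otherwise.

The lower bounds use bounded, infinitely differentiable random effects whose derivatives grow with $n$. A uniform smoothness bound on $b$ may give faster rates. The upper bounds use the last-measurement form of $G$ only to estimate $\gamma_1$, so they hold for any bounded predictable summary of the observed history if $\gamma_1$ is known. We have not treated a general summary with unknown $\gamma_1$, censoring, or adaptation to $\eta$. The results are asymptotic, and we make no claim about the finite-sample performance of the higher-order corrections.

\section*{Supplementary material}

In S.1 and S.2, $\eta\le(\log n)^{-a}$ for a fixed $a>0$, and $n$ is large. Constants never depend on $k$, $\bl$ or $q$.

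\subsection*{S.1\quad Moment bounds and estimated weights}

Let $\sum^{\ne}$ denote summation over ordered $k$-tuples of distinct visits of one subject. In the next lemma, $\varphi$ is a function of $\cL$ and of $k$ pairs $(t,\epsilon)$, and integrals are with respect to $(dt\,dF)^k$.

\begin{lemma}\label{l1}
(i) Let $a(t)\ge0$ be predictable, with $0\le\underline u\le a\lambda\le\overline u$ for bounded functions $\underline u,\overline u$ determined by $\cL$. For $\varphi\ge0$,
\[
\int\varphi\prod_i\underline u(t_i)\le E\Big\{\sum\nolimits^{\ne}\varphi\prod_ia(t_{j_i})\,\Big|\,\cL\Big\}\le\int\varphi\prod_i\overline u(t_i).
\]
(ii) $E(\sum^{\ne}|\varphi|)^2\le C^kk!\,E\int|\varphi|^2$.
\end{lemma}

\begin{proof}
For (i), treat each time ordering of the tuple separately. The sum is the integral of a predictable function against the marked point process, in the variable of the latest visit. Replace that process by its compensator and bound $a\lambda$ by $\underline u$ or $\overline u$. What remains is a sum of the same form over $(k-1)$-tuples, so induction applies.

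For (ii), the Cauchy--Schwarz inequality bounds the square by the sum, over all pairs of tuples, of $|\varphi|^2$ evaluated at the first tuple. Two tuples can share exactly $i$ visits in $\binom ki^2i!$ patterns. By (i) with $a=1$, each pattern contributes at most $C^{2k}E\int|\varphi|^2$. Finally, $\sum_i\binom ki^2i!\le2^kk!$.
\end{proof}

\begin{lemma}\label{l2}
There is a process $\widetilde U\in\cH(r,C)$ determined by $\cL$, with $|\widetilde U-1|\le C\eta$, and a function $0\le\delta\le C$ determined by groups 1--3, such that every subject in groups 4 and 5 satisfies
\[
w(t)\le C,\qquad |w(t)\lambda(t)-\widetilde U(t)|\le\delta(t).
\]
Moreover, $E\|\delta\|^2\le Cn^{-2r/(2r+1)}$.
\end{lemma}

\begin{proof}
Put $\Lambda=U\lambda_0e^{\gamma_2^\T W}\in\cH(r,C)$, and write $h=h_0$.

\emph{Step 1: $\gamma_1$.} Let $\mu(\theta)=E\Psi(\theta)$. At $\theta=\gamma_1$, Lemma~\ref{l1}(i) holds with $\underline u=\overline u=\Lambda$. The summand does not involve the mark of visit $j'$ except through the weights. Integrating over $t_{j'}$ and using the vanishing moments of $H$ gives $|\mu(\gamma_1)|\le Ch^r$.

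For general $\theta$, put $\Delta=\gamma_1-\theta$ and $\xi(t,\epsilon)=g\{\beta(t)^\T X(t)+b(t)+\epsilon,X(t)\}$. Given the past, an interval of length $u$ contains a visit with probability at most $Cu$. Hence
\[
\omega(t)=\Lambda(t)^2E\{e^{\Delta^\T G(t)}\mid\cL\}
\]
is Lipschitz with constant $C$ and lies in $[c,C]$. For the same reason, after a visit $(t,\epsilon)$ we have $G(t+u)=\xi(t,\epsilon)$ with conditional probability at least $1-Cu$.

Compensate first the later and then the earlier visit of a pair $(t,\epsilon),(t+u,\epsilon')$ with $0<u\le h$. Given $\cL$, the pairs weighted by $e^{-\theta^\T\{G(t)+G(t+u)\}}$ have mean density $\omega(t)e^x+O(h)$. Here $x=\Delta^\T\xi(t,\epsilon)$, and we also write $x'=\Delta^\T\xi(t+u,\epsilon')$. Since $\int_0^1H=1$ and $H=-1$ on $[-1,0)$,
\[
\Delta^\T\mu(\theta)=E\int_0^{1-h}\frac1h\int_0^h\omega(t)\,e^x(x-x')\,du\,dt+O(h|\Delta|),
\]
where $\epsilon,\epsilon'$ are independent draws from $F$, independent of $\cL$.

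By strong convexity of the exponential on bounded sets,
$e^x(x-x')\ge(e^x-1)-(e^{x'}-1)+c(x-x')^2$.
The first two terms together contribute $O(h|\Delta|)$, by a shift of $t$ and the Lipschitz property of $\omega$. On the event $|b(t)|\le2L$, which has probability at least $15/16$, Assumption~\ref{a2} gives $E\{(x-x')^2\mid\cL\}\ge\nu|\Delta|^2$. Therefore $|\mu(\theta)|\ge c|\Delta|-Ch$, and so
\begin{equation}\label{ident}
|\mu(\theta)-\mu(\gamma_1)|\ge c|\Delta|
\end{equation}
for $|\Delta|\ge h^{1/2}$. The second derivatives of $\mu$ are bounded. Applying \eqref{ident} on the sphere $|\Delta|=h^{1/2}$ shows that the smallest singular value of $\mu'(\gamma_1)$ is bounded below. Taylor's theorem then extends \eqref{ident} to all $\Delta$, with a smaller $c$.

By Lemma~\ref{l1}(ii), $\Psi(\theta)$ and each of its derivatives of fixed order have variance at most $C/(nh)$. The Sobolev embedding on the parameter ball gives $E\sup_\theta|\Psi-\mu|^2\le C/(nh)$. By \eqref{ident} and the definition of $\widehat\gamma_1$,
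\[
c|\widehat\gamma_1-\gamma_1|\le2|\mu(\gamma_1)|+2\sup_\theta|\Psi-\mu|.
\]
Thus $E|\widehat\gamma_1-\gamma_1|^2\le Cn^{-2r/(2r+1)}$.

\emph{Step 2: $\gamma_2$.} The population criterion $E\{\vartheta^\T\overline W\int\Lambda-e^{\vartheta^\T\overline W}\}$ is strongly concave on the ball, and its gradient at $(\log\int\lambda_0,\gamma_2)$ is $O(\eta)$. The slope $\gamma_2^*$ of its maximizer therefore satisfies $|\gamma_2^*-\gamma_2|\le C\eta$. Strong concavity also bounds $|\widehat\gamma_2-\gamma_2^*|$ by $C$ times the supremum distance between the sample and population gradients. Conditioning on group 1 and using the Sobolev embedding again, we obtain
$E|\widehat\gamma_2-\gamma_2^*|^2\le C/n+CE|\widehat\gamma_1-\gamma_1|^2$.

\emph{Step 3: $\lambda_0$.} Let $\lambda^*=E(\Lambda e^{-\gamma_2^{*\T}W})\in\cH(r,C)$. Then $\lambda^*/\lambda_0=1+O(\eta)$, so $\lambda^*$ takes values in $[\nu/2,2L]$. Put $\delta_0=|\widehat\gamma_1-\gamma_1|+|\widehat\gamma_2-\gamma_2^*|$. Given groups 1 and 2, Lemma~\ref{l1} shows that the untruncated $\widehat\lambda_0$ has bias at most $C(h^r+\delta_0)$ for $\lambda^*$, and variance at most $C/(nh)$. The lemma follows with $\widetilde U=\Lambda e^{-\gamma_2^{*\T}W}/\lambda^*$ and $\delta=C(\delta_0+|\widehat\lambda_0-\lambda^*|)$.
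\end{proof}

\subsection*{S.2\quad Upper bounds}

\begin{lemma}\label{l3}
Let $q\le2n^{1/4}$. The estimator based on $\widehat f_\emptyset$ satisfies
\begin{equation}\label{plain}
E\|\widehat\beta-\beta\|^2\le C\{q^{-2p}+q/n+\eta^2+n^{-2r/(2r+1)}\}.
\end{equation}
The estimator based on \eqref{corrected} satisfies
\begin{equation}\label{master}
E\|\widehat\beta-\beta\|^2\le C\{q^{-2p}+q/n+n^{-r/(r+1)}+\mathcal E^2\},\qquad
\mathcal E=\sum_{1\le|\bl|\le\log_2n}C^ke_\bl^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to $f$.} Define $\Gamma_I,\rho_I$ like $\widehat\Gamma_I,\widehat\rho_I$, using $\Gamma,\rho$. They are unchanged when $\Gamma,\rho$ are projected onto the span of $B$, because $\phi\phi^\T$ has degree less than $2p$. Hence $d_I=|\widehat\Gamma_I-\Gamma_I|+|\widehat\rho_I-\rho_I|$ satisfies $q^{-1}\sum_Id_I^2\le C\sum|\widehat f-f|^2$, where the last sum is over the finitely many choices of $Z$.

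Let $a_I$ be the bounded coefficient vector of a Taylor polynomial of $\beta$ on $I$. Then $|\rho_I-\Gamma_Ia_I|\le Cq^{-p}$ and $\Gamma_I\succeq\nu\,\mathrm{Id}$. If $d_I\le\nu/2$, it follows that $\sup_I|\widehat\beta-\beta|\le C(d_I+q^{-p})$. If $d_I>\nu/2$, the same bound holds by truncation. Thus $\|\widehat\beta-\beta\|^2\le Cq^{-2p}+C\sum|\widehat f-f|^2$.

\emph{Step 2: expansion.} The kernel $Q_l(t,u)$ is bounded by $C2^l$ and vanishes for $|t-u|>2^{1-l}$. Let $D=1-\widetilde U$. Polynomial approximation for $l>l_0$, and $|D|\le C\eta$ for $l=l_0$, give $\sup|Q_lD|\le C2^{-rl}$. So $\pi_\bl=\prod_iQ_{l_i}D$ is bounded by $C^k\alpha$.

Since $l_0\to\infty$, for any fixed $C_1,\zeta>0$ and large $n$,
\[
\sum_\bl C_1^k2^{-\zeta|\bl|}=\sum_{k\ge0}\Big(\frac{C_12^{-\zeta l_0}}{1-2^{-\zeta}}\Big)^k\le2 .
\]
Consequently,
\begin{equation}\label{count}
\sum_{|\bl|\le\log_2n}C_1^k\le2n^\zeta,\qquad \sum_{|\bl|>\log_2n}C_1^k2^{-r|\bl|}\le2/n .
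\end{equation}
Also $1/\widetilde U=\sum_\bl\pi_\bl$ uniformly, with $\pi_\emptyset=1$. Put $y=z\widetilde U$ and $f_\bl=\int B\,E(y\pi_\bl)$. Then $f=\sum_\bl f_\bl$. Bessel's inequality gives $|f_\bl|\le C^{k+1}\alpha$ and $|f_\emptyset-f|\le C\eta$.

\emph{Step 3: mean and variance.} Let $E'$ denote expectation given groups 1--4. Apply Lemma~\ref{l1}(i) to each subset $A$ in $\widehat\pi_{\bl,j}$. By Lemma~\ref{l2}, the mean density of the weighted tuples differs from $\prod_i\widetilde U(t_i)$ by at most $C^{k+1}\sum_i\delta(t_i)$. The density $\prod_i\widetilde U(t_i)$ yields exactly $f_\bl$ after summation over $A$. Hence $E'\widehat f_\bl-f_\bl=\int B(t)s(t)\,dt$ for a function $s$ with
\[
|s(t)|\le C^{k+1}\Big\{\delta(t)+\sum_i\int|Q_{l_i}(t,u)|\delta(u)\,du\Big\}.
\]
The kernels $|Q_l|$ act boundedly on $L^2$, uniformly in $l$, and $\int Q_l(t,u)^2du\le C2^l$. Bessel's inequality and Lemma~\ref{l1}(ii) now give, for every unit vector $x$,
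\begin{equation}\label{mv}
|E'\widehat f_\bl-f_\bl|\le C^{k+1}\|\delta\|,\qquad E'\{x^\T(\widehat f_\bl-E'\widehat f_\bl)\}^2\le C^{k+1}v .
\end{equation}
The case $\bl=\emptyset$, which does not involve $l_0$, proves \eqref{plain}.

\emph{Step 4: principal components.} For $k\ge1$, let
\[
\Sigma_\bl=\iint B(t)B(t')^\T\cK(t,t')E\{y(t)y(t')\}\,dt\,dt' .
\]
Then $x^\T\Sigma_\bl x=E\|\cK(y\,x^\T B)\|^2\ge0$. Since $\cK\pi_\bl=\pi_\bl$, the Cauchy--Schwarz inequality gives, for all $x$,
\begin{equation}\label{ellipsoid}
(x^\T f_\bl)^2=\{E\langle\pi_\bl,\cK(y\,x^\T B)\rangle\}^2\le C^k\alpha^2\,x^\T\Sigma_\bl x .
\end{equation}
The Legendre expansion gives $\int\cK(t,t')^2dt'=\cK(t,t)\le(kr)^22^m$. By Bessel's inequality,
\[
\operatorname{tr}\Sigma_\bl\le\int\cK(t,t)E\,y(t)^2\,dt\le C^k2^m .
\]

As in Step 3, $E'$ replaced by expectation given groups 1--3, the bias of $\widehat\Sigma_\bl$ is the coefficient matrix of a kernel bounded by $C\{\delta(t)+\delta(t')\}|\cK(t,t')|$. Its Frobenius norm is at most $C^k2^{m/2}\|\delta\|$. Lemma~\ref{l1}(ii), the bound $|B|^2\le Cq$ and the fourth moment of $b$ show that the variances of the entries of $\widehat\Sigma_\bl$ sum to at most $C^kq^22^m/n$. As $q\le2n^{1/4}$,
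\[
E|\widehat\Sigma_\bl-\Sigma_\bl|\le C^k2^{m/2}\{qn^{-1/2}+n^{-r/(2r+1)}\}\le C^k2^m/q .
\]
If $x$ is a unit vector with $\widehat\Pi_\bl x=0$, Weyl's inequality gives
\[
x^\T\Sigma_\bl x\le\operatorname{tr}\Sigma_\bl/(N+1)+2|\widehat\Sigma_\bl-\Sigma_\bl|.
\]
For $N\le q$, \eqref{ellipsoid} therefore yields $E|f_\bl-\widehat\Pi_\bl f_\bl|^2\le C^k\alpha^22^m/(N+1)$.

\emph{Step 5: assembly.} By \eqref{mv}, the conditional variance of $\widehat\Pi_\bl\widehat f_\bl$ has trace at most $C^kNv$. The mean squared projection error is at most $C^k\alpha^2$ if $N=0$, is zero if $N=2pq$, and is bounded in Step 4 for the remaining choice. In all three cases,
\[
E|\widehat\Pi_\bl\widehat f_\bl-f_\bl|^2\le C^k\{e_\bl+n^{-2r/(2r+1)}\}.
\]
Sum by Minkowski's inequality and apply \eqref{count} with $\zeta=r/(2r+1)-r/(2r+2)$. This proves \eqref{master}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t1}]
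Write $\mathcal P_n=n^{-p(2r-1)/(2pr+r-1)}$. Because $r\ge p$, we have $\mathcal P_n\ge n^{-r/(r+1)}$. If $\eta\le n^{-r/(2r+2)}$, the minimum in the theorem is $\eta^2$, and \eqref{plain} with $q=\lceil n^{1/(2p+1)}\rceil$ suffices. Otherwise the minimum is $\min(\eta^{1-1/r}n^{-1/2},\mathcal P_n)$, which is at least $n^{-r/(r+1)}$, and we use \eqref{master}.

The sequences in $\mathcal E$ have $k\le K:=(\log_2n)/l_0=o(\log n)$, so $k!\le K^{k-1}$. With $m'=|\bl|-m$,
\begin{equation}\label{e23}
e_2=2^{-(r-1)m-(r-1/2)m'}(k!/n)^{1/2},\qquad e_3=2^{m+m'}qk!/n .
\end{equation}
First use $e_\bl\le e_2$ and sum over each $l_i\ge l_0$. This gives
\[
\mathcal E\le n^{-1/4}\sum_{k\ge1}K^{(k-1)/4}\{C\eta^{(r-1)/(2r)}\}^k\le Cn^{-1/4}\eta^{(r-1)/(2r)},
\]
since $\eta^{(r-1)/(2r)}\le(\log n)^{-3/2}$. With $q=\lceil n^{1/(2p+1)}\rceil$, the risk is at most $C\{n^{-2p/(2p+1)}+\eta^{1-1/r}n^{-1/2}\}$.

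Next fix the position of a largest entry of $\bl$ and the values of the other entries. As functions of $m$, $e_2$ decreases and $e_3$ increases geometrically. The sum of $\min(e_2,e_3)^{1/2}$ over $m$ is thus at most $C$ times the square root of their value at the crossing point. That value is
\[
e_2^{1/r}e_3^{1-1/r}=\mathcal G\,(k!)^{1-1/(2r)}2^{-m'/(2r)},\qquad \mathcal G=q^{1-1/r}n^{-1+1/(2r)} .
\]
Summing over the position and the other entries,
\[
\mathcal E\le\mathcal G^{1/2}\sum_{k\ge1}kC^k\big(K^{2r-1}\eta^{1/r}\big)^{(k-1)/(4r)}\le C\mathcal G^{1/2},
\]
because $K^{2r-1}\eta^{1/r}\le(K/\log n)^{2r-1}\to0$. Take $q=\lceil\mathcal P_n^{-1/(2p)}\rceil\le2n^{1/(2p+1)}$. Then $q^{-2p}$, $q/n$ and $\mathcal G$ are all $O(\mathcal P_n)$. The better of the two choices of $q$ gives the result.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t2}]
Since $m'\ge(k-1)l_0$, we have $k!\le(\log n)^{k-1}=\eta^{-(k-1)/a}\le C^k2^{rm'/a}$. Put $x=2^{-rm}\le1$ and $y=2^{-rm'}$. By \eqref{three} and \eqref{e23},
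\[
e_1=x^2y^2,\qquad e_2\le C^kx^{1-1/r}y^{1-\varsigma/2}n^{-1/2},\qquad e_3\le C^kx^{-1/r}y^{-\varsigma}q/n .
\]

Suppose $\varsigma\le2$, so that the first term of the minimum applies. Let $\theta=2\varsigma/(2+\varsigma)$. Then $1/r\le\theta\le1$, because $\varsigma\ge2/(2r-1)$. Hence
\[
e_\bl\le e_2^\theta e_3^{1-\theta}\le C^kx^{\theta-1/r}q^{1-\theta}n^{-1+\theta/2}.
\]
This is at most $C^kq^{-2p}$ for $q=\lceil n^{1/\{2p+1+(p-1/2)\varsigma\}}\rceil$.

If $\varsigma>2$, take $\theta=4/(2+\varsigma)$ and $q=\lceil n^{1/(2p+1)}\rceil$. Then $e_\bl\le e_1^{1-\theta}e_2^\theta\le C^kn^{-2/(2+\varsigma)}$.

In both cases, \eqref{count} shows that summation over $\bl$ costs a factor $n^{o(1)}$. The other terms of \eqref{master} are of no larger order.
\end{proof}

\subsection*{S.3\quad Lower bounds}

We use the following form of Assouad's lemma \citep[Theorem~2.12]{tsybakov}. Suppose that $\beta_1=\mu\sum_I\omega_I\varphi_I$, where the $\varphi_I$ have disjoint supports and the $\omega_I$ range over $\{-1,1\}$. If changing one sign changes the law of one record by a chi-squared divergence of at most $1/n$, the minimax risk is at least $c\mu^2\sum_I\|\varphi_I\|^2$.

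Throughout, $\lambda_0=1$, $\gamma_1=\gamma_2=0$ and $\beta_2=\dots=\beta_d=0$. We fix admissible laws for the errors and for $(W,X)$, and take $(W,X)$ independent of $(b,U)$. Fix a smooth function $0\le\chi\le1$, supported inside $(0,1)$ and equal to one on $[1/4,3/4]$. For an interval $I$, let $\chi_I$ be $\chi$ rescaled to $I$, and put $\varphi_I=\chi_I/2$.

Every trajectory below has the form $\sum_IS_I\varphi_I$ with signs $S_I$. We let $\beta_1$ be its mean and $b$ the centered trajectory, so that $|b|\le1$. To bound divergences, we reveal the visit times and the signs of the visited intervals. The record is obtained from these by a randomization that is the same under all hypotheses.

\begin{lemma}\label{l4}
There is $c_0>0$ with the following property. Let $k$, $R$ and $1/h$ be positive integers, $h^r\le\eta$ and $0<\kappa\le1/4$. If
\begin{equation}\label{cond}
\kappa h^{rk-p}R^{p-1/2}\le c_0,\qquad n\kappa^2h^{(2r+1)k+1}\le c_0R^2k!,
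\end{equation}
then $\cR_n(\eta)\ge c_0^k\kappa^2h^{2rk}/R$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Divide $[0,1]$ into blocks of length $h$, and the middle half of each block into $R$ equal cells. Blocks are generated independently. On a block $J$, set $U=1+uV\chi_J$, where $|V|\le1$ and $u=c_1h^r$. A small constant $c_1\le1/2$ ensures Assumption~\ref{a3}.

Under a reference law, $V$ is the cosine of a uniform angle and the $R$ signs $S_I$ in the block are independent, fair and independent of $V$. Let $E_V$ integrate over $V$. Let $T_k$ be the Chebyshev polynomial, which under $E_V$ is orthogonal to all polynomials of lower degree. Under hypothesis $\omega$, give $(V,S)$ the density
\[
1+\psi(V)\sin\Big(\theta\sum_{I\subset J}\omega_IS_I\Big),\qquad
\psi(V)=\frac{\kappa T_k(V)}{1+uV},\qquad\theta=R^{-1/2}.
\]
This is a probability density, since $|\psi|\le1/2$ and the sine has reference mean zero.

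We have $E\,S_I=\mu\omega_I$, where $\mu=E_V(\psi)\sin\theta\cos^{R-1}\theta$. The Fourier series of the Poisson kernel gives
\[
E_V(\psi)=\frac{\kappa}{\sqrt{1-u^2}}\Big(\frac{-u}{1+\sqrt{1-u^2}}\Big)^k .
\]
Therefore $c\kappa(u/2)^kR^{-1/2}\le|\mu|\le C\kappa u^kR^{-1/2}$. The first condition in \eqref{cond} places $\beta_1=\mu\sum_I\omega_I\varphi_I$ in $\cH(p,L)$. Also $\sum_I\|\varphi_I\|^2\ge c$.

\emph{Step 2: likelihood.} Changing $\omega_I$ affects only the block $J$ containing $I$. Let $M$ and $M_I$ count the visits in $J$ and $I$, and let $A$ be the set of visited cells of $J$. Let $E_0$ refer to a unit Poisson process on $J$ with fair signs. Relative to this law, the revealed data have density
\[
E_V(\ell_V)+E_V(\psi\ell_V)\,\Xi_\omega,
\]
where
\[
\ell_V=e^{-\int_J(U-1)}\prod_{t_j\in J}U(t_j),\qquad
\Xi_\omega=\cos^{R-|A|}(\theta)\sin\Big(\theta\sum_{I'\in A}\omega_{I'}S_{I'}\Big).
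\]
The density is at least $E_V(\ell_V)/2\ge c(1-u)^M$. Changing $\omega_I$ changes $\Xi_\omega$ by at most $2\theta\,\mathbbm 1(M_I\ge1)$. The chi-squared divergence is therefore at most $C\mathcal D/R$, where
\[
\mathcal D=E_0\big[M_I(1-u)^{-M}\{E_V(\psi\ell_V)\}^2\big].
\]

\emph{Step 3: cancellation.} Mecke's formula states that $E_0(M_I\Upsilon)=\int_IE_0(\Upsilon^{+t})\,dt$, where $\Upsilon^{+t}$ is the functional $\Upsilon\ge0$ evaluated after adding a point at $t$ \citep[Theorem~4.1]{last}. Adding a point in $I$ multiplies $\ell_V$ by $1+uV$, which cancels the denominator of $\psi$. With an independent copy $(V',U')$ of $(V,U)$,
\[
\mathcal D=\frac{\kappa^2h}{2R(1-u)}E_VE_{V'}\big[T_k(V)T_k(V')E_0\{(1-u)^{-M}\ell_V\ell_{V'}\}\big].
\]
The Poisson generating functional gives
\[
E_0\{(1-u)^{-M}\ell_V\ell_{V'}\}=\exp\int_J\Big(\frac{UU'}{1-u}-U-U'+1\Big).
\]
For fixed $V'$, the exponent is bounded and affine in $V$, with slope $u\int_J\chi_J\{U'/(1-u)-1\}\in[0,4u^2h]$. The exponential therefore differs from a polynomial in $V$ of degree $k-1$ by at most $C(4u^2h)^k/k!$. By orthogonality and $4u^2\le h^{2r}$,
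\begin{equation}\label{Dbound}
\mathcal D\le C\kappa^2h^{(2r+1)k+1}/(R\,k!).
\end{equation}
The second condition in \eqref{cond} makes the divergence at most $1/n$, and Assouad's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t1}]
First take $U\equiv1$ and $q=\lceil n^{1/(2p+1)}\rceil$ equal cells, with independent signs of mean $c\,\omega_Iq^{-p}$. A cell is visited with probability at most $1/q$, so neighboring hypotheses have divergence at most $1/n$ for small $c$. This gives the term $n^{-2p/(2p+1)}$.

For $\eta>0$, let $h_*=n^{-(p-1/2)/(2pr+r-1)}$. Apply Lemma~\ref{l4} with
\[
k=1,\qquad 1/h=\lceil\max(\eta^{-1/r},1/h_*)\rceil,\qquad R=\lceil n^{1/2}h^{r+1}\rceil .
\]
Then $nh^{2r+2}\le R^2$. If $R=1$, we have $h^{r-p}R^{p-1/2}\le1$. If $R>1$, we have
$h^{r-p}R^{p-1/2}\le C(n^{p-1/2}h^{2pr+r-1})^{1/2}\le C$.
Thus \eqref{cond} holds for a small constant $\kappa$, and
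\[
\cR_n(\eta)\ge c\min(h^{2r},h^{r-1}n^{-1/2}).
\]
The result follows because $h\asymp\min(\eta^{1/r},h_*)$ and $h_*^{2r}\ge h_*^{r-1}n^{-1/2}=\mathcal P_n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t2}]
For fixed $x>0$ and $y\ge0$, take $1/h=\lceil\eta^{-1/r}\rceil$, $k=\lceil x\log n/(a\log\log n)\rceil$ and $R=\lceil n^y\rceil$. By Stirling's formula, $h^{rk}=n^{-x+o(1)}$ and $k!h^{-k}=n^{\varsigma x+o(1)}$. Both $h$ and $c_0^k$ are $n^{-o(1)}$. Hence \eqref{cond} holds for some $\kappa=n^{-o(1)}$ whenever
\[
(p-1/2)y\le x,\qquad(2+\varsigma)x+2y\ge1 .
\]
Lemma~\ref{l4} then gives $\cR_n(\eta)\ge n^{-2x-y-o(1)}$. The choice $y=0$, $x=1/(2+\varsigma)$ gives the exponent $2/(2+\varsigma)$. The choice $y=1/\{2p+1+(p-1/2)\varsigma\}$, $x=(p-1/2)y$ gives the other exponent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Assume $\eta>0$. Use the blocks, cells and function $\psi$ of Lemma~\ref{l4}, with
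\[
k=1,\qquad1/h=\lceil\max\{\eta^{-1/r},n^{1/(2r+1+r/p)}\}\rceil,\qquad R=\lceil h^{1-r/p}\rceil .
\]
Now give $(V,S)$ the density $\prod_{I\subset J}\{1+\omega_I\psi(V)S_I\}$ on each block. Then $\beta_1=\mu\sum_I\omega_I\varphi_I$ with $\mu=E_V(\psi)$, so $|\mu|\asymp\kappa h^r$. Since $(R/h)^p\le Ch^{-r}$, we have $\beta_1\in\cH(p,L)$ for a small constant $\kappa$.

Let $\omega$ be uniformly distributed and fix a cell $I$. Let $\overline P_\pm$ be the law of one record given $\omega_I=\pm1$, averaged over the other signs. In the block containing $I$, the averaged latent density is $1\pm\psi(V)S_I$. The likelihood calculation of Lemma~\ref{l4} applies with $\Xi=\pm S_I\mathbbm 1(M_I\ge1)$. By \eqref{Dbound},
\[
\chi^2(\overline P_+,\overline P_-)\le C\mathcal D\le C\kappa^2h^{2r+1+r/p}\le C\kappa^2/n .
\]

Put $\Phi_I=\langle\Phi_1,\varphi_I\rangle/\|\varphi_I\|^2$. The average risk of its sample mean as an estimator of $\mu\omega_I$ is
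\[
\varrho_I=E\big[\{E(\Phi_I\mid\omega)-\mu\omega_I\}^2+n^{-1}\operatorname{var}(\Phi_I\mid\omega)\big].
\]
Suppose $\varrho_I\le\mu^2/4$. Then $|\overline P_+\Phi_I-\overline P_-\Phi_I|\ge2(|\mu|-\varrho_I^{1/2})\ge|\mu|$. Also $\overline P_-\Phi_I^2\le2(n\varrho_I+2\varrho_I+2\mu^2)\le6n\mu^2$. The Cauchy--Schwarz inequality gives
\[
\mu^2\le\chi^2(\overline P_+,\overline P_-)\,\overline P_-\Phi_I^2\le6C\kappa^2\mu^2,
\]
which is false for small $\kappa$. Thus $\varrho_I>\mu^2/4$ for every cell. By Bessel's inequality, the average risk is at least $\sum_I\|\varphi_I\|^2\varrho_I\ge ch^{2r}$, which is the stated bound.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Ali(2026)]{ali} Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
\bibitem[Armstrong and Koles\'ar(2021)]{armstrong} Armstrong, T.~B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics}, 12, 77--108.
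\bibitem[Bonhomme et~al.(2024)]{bonhomme} Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
\bibitem[Cai and Yuan(2011)]{cai} Cai, T.~T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.}, 39, 2330--2355.
\bibitem[Gao et~al.(2026)]{gao} Gao, Y., Yang, S., Varadhan, R., Redd, A., Apter, A.~J., and Scharfstein, D.~O. (2026). Sensitivity analysis for trials with irregular and informative assessment times: marginal mean models and sensitivity parameter selection. arXiv:2610.25454.
\bibitem[Gu et~al.(2026)]{gu} Gu, Y., Xu, Y., and Sang, P. (2026). Varying coefficient model for longitudinal data with informative observation times. arXiv:2601.17141.
\bibitem[Hoover et~al.(1998)]{hoover} Hoover, D.~R., Rice, J.~A., Wu, C.~O., and Yang, L.-P. (1998). Nonparametric smoothing estimates of time-varying coefficient models with longitudinal data. \emph{Biometrika}, 85, 809--822.
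\bibitem[Huang et~al.(2004)]{huang} Huang, J.~Z., Wu, C.~O., and Zhou, L. (2004). Polynomial spline estimation and inference for varying coefficient models with longitudinal data. \emph{Statist. Sinica}, 14, 763--788.
\bibitem[Last and Penrose(2017)]{last} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem[Liang et~al.(2009)]{liang} Liang, Y., Lu, W., and Ying, Z. (2009). Joint modeling and analysis of longitudinal data with informative observation times. \emph{Biometrics}, 65, 377--384.
\bibitem[Lin et~al.(2004)]{lin} Lin, H., Scharfstein, D.~O., and Rosenheck, R.~A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. \emph{J. R. Statist. Soc. B}, 66, 791--813.
\bibitem[Patilea and Saidi(2026)]{patilea} Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.
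\bibitem[Robins et~al.(2008)]{robins} Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.
\bibitem[Sang et~al.(2025)]{sang} Sang, P., Kong, D., and Yang, S. (2025). Functional principal component analysis with informative observation times. \emph{Biometrika}, 112, asae055.
\bibitem[Smith et~al.(2022)]{smith} Smith, B.~B., et al. (2022). Semi-parametric sensitivity analysis for trials with irregular and informative assessment times. arXiv:2204.11979.
\bibitem[Smolyak(1963)]{smolyak} Smolyak, S.~A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.}, 4, 240--243.
\bibitem[Stone(1982)]{stone} Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1040--1053.
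\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Weaver et~al.(2023)]{weaver} Weaver, C., Xiao, L., and Lu, W. (2023). Functional data analysis for longitudinal data with informative observation times. \emph{Biometrics}, 79, 722--733.
\bibitem[Wu and Yang(2019)]{wu} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 857--883.
\bibitem[Xu et~al.(2024)]{xu} Xu, G., Zhang, J., Li, Y., and Guan, Y. (2024). Bias-correction and test for mark-point dependence with replicated marked point processes. \emph{J. Am. Statist. Assoc.}, 119, 217--231.
\bibitem[Yang et~al.(2026)]{yang} Yang, C.-H., Shi, X., and Mukherjee, B. (2026). Joint modeling of longitudinal EHR data with shared random effects for informative visiting and observation processes. arXiv:2602.15374.
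\bibitem[Yao et~al.(2005)]{yao} Yao, F., M\"uller, H.-G., and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Am. Statist. Assoc.}, 100, 577--590.
\end{thebibliography}

\end{document}
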